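\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfe}{\mathsf e}
\newcommand{\sfg}{\mathsf g}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfr}{\mathsf r}
\newcommand{\sfs}{\mathsf s}
\newcommand{\sfw}{\mathsf w}
\DeclareMathOperator*{\med}{med}

\begin{document}

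\title{Existence and nonexistence of optimal controls for stochastic Volterra integral equations under volatility ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We ask whether uniformly convex control problems for linear stochastic Volterra integral equations driven by $G$-Brownian motion have optimal controls. We construct a scalar linear-quadratic problem, with deterministic $C^\infty$ coefficients and nondegenerate additive noise, in which no Borel measurable adapted control is optimal. If a medial limit exists, as it does under the continuum hypothesis, then under standard regularity assumptions there is always an optimal control that is measurable under each prior. Memory is essential to the scalar example: scalar linear equations without memory, with additive noise, deterministic drift coefficients, quadratic control cost and a compact control interval, have Borel optimal controls. Finally, for a scalar quadratic problem with an increasing convolution kernel and no diffusion term, we find the exact condition for existence in $M_G^2$. When it fails, the least favourable volatility is a two-state Markov chain.

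\section{Introduction}

Let $W$ be a Brownian motion on a probability space. A controlled system with memory is commonly described by a stochastic Volterra integral equation (SVIE)
\begin{equation*}
X(t)=\phi(t)+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dW_s,\qquad t\in[0,T].
\end{equation*}
Yong \cite{Y06,Y08} developed the backward equations that serve as its adjoint equations. If the coefficients are affine and the cost is uniformly convex, an optimal control exists because bounded sets of a Hilbert space are relatively weakly compact. In the linear-quadratic (LQ) case it can even be written in feedback form, see \cite{AMP,WYZ}.

Under volatility ambiguity the expectation is replaced by Peng's $G$-expectation $\E$ \cite{Peng}, which is the maximum over a weakly compact, nondominated set $\cP$ of priors \cite{DHP}. Optimality conditions in this framework were obtained by Xu \cite{Xu}, Hu and Ji \cite{HJ}, Buckdahn, He and Li \cite{BHL}, and Li and Hu \cite{LH}. Recently, Zhao and Hu \cite{ZH} proved a maximum principle for SVIEs driven by $G$-Brownian motion ($G$-SVIEs), which is necessary and sufficient in the convex case. Such results characterize an optimal control if there is one, but the Hilbert space argument for existence is no longer available.

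Two substitutes for that argument are known from robust utility maximization. For time-consistent priors in discrete time, one uses dynamic programming and measurable selection \cite{N16}. In more general situations one takes a medial limit of a minimizing sequence \cite{N14,BCK,BKN}, which requires an additional set-theoretic assumption. The set $\cP$ is both compact and time-consistent. One would therefore expect the first method to work for $G$-SVIEs, at least for LQ problems with smooth data.

In this paper, we show that it cannot. Our main result (Theorem \ref{main}) gives deterministic $C^\infty$ functions $\phi,b,h$ and $Q\ge0$ such that the scalar problem
\begin{align}
X(t)&=\phi(t)+\int_0^t b(t,s)u(s)ds+\int_0^t h(t,s)d\langle B\rangle_s+B_t,\label{ex-state}\\
J(u)&=\sup_{P\in\cP}E_P\Big[X(T)+\int_0^T\big(Q(t)X(t)^2+u(t)^2\big)dt\Big]\label{ex-cost}
\end{align}
has no optimal control in the usual space $M_G^2$, and none among all Borel measurable adapted processes. Moreover, every minimizing sequence of such processes fails to converge, even weakly, under some deterministic volatility. So no discretization or regularization that produces such a sequence can converge under all priors.

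Three further results locate the obstruction.
\begin{itemize}
\item If a medial limit exists, every linear uniformly convex problem satisfying (H1)--(H2) below has an optimal control that is measurable under each prior (Theorem \ref{medial}). Hence, under the continuum hypothesis, (\ref{ex-state})--(\ref{ex-cost}) has optimal controls, and none of them is Borel.
\item For scalar linear equations without memory, with additive noise, deterministic drift coefficients, control cost $u^2$ and a compact control interval, a Borel optimal control exists with no additional axiom (Theorem \ref{nomemory}). The convex state costs may be random.
\item For a scalar LQ problem with an increasing convolution kernel, no diffusion term and no running state cost, an explicit inequality on the kernel is equivalent to existence in $M_G^2$ (Theorem \ref{threshold}). It can fail even for equations with constant coefficients. In that case the volatility is a two-state Markov chain under every reference probability, and the orthogonal martingale in the adjoint system of \cite{ZH} does not vanish.
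\end{itemize}

The main difficulty is that convexity usually removes measurability obstructions, because two candidate controls can be averaged. We use the memory to store an unbounded table of numbers. The volatility rearranges this table by the action of a nonamenable group, at times accumulating at $0$. An optimal control must follow the rearrangements, and a Borel one would then produce an almost invariant table, which does not exist. A second difficulty is to enforce infinitely many constraints by one convex quadratic cost with smooth kernels. For this we let the volatility switch off all later stages, so that each constraint is tested against the cost of the current and earlier stages only.

Several ingredients are borrowed. Times accumulating at $0$ come from Tsirelson's example \cite{Ts}, and the group comes from Hausdorff's paradox \cite{Ha}. The category argument is of the type used for topological zero-one laws \cite{Ke}, and quadratic penalties for binary variables are standard \cite{BH}. Theorem \ref{medial} adapts the method of \cite{N14,BCK}, and Theorem \ref{nomemory} rests on the stability of convex gradient flows \cite{Br}. Theorem \ref{threshold} uses an oscillation argument in the spirit of Song \cite{So}, and a martingale jumping between two curves as in Cardaliaguet and Rainer \cite{CR}. We do not know whether Theorem \ref{medial} holds without medial limits, or whether Theorem \ref{nomemory} extends to multidimensional states.

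Section 2 collects preliminaries, and Section 3 formulates the control problem. The main theorem is proved in Section 4. Section 5 contains the two existence theorems, and Section 6 the criterion for $M_G^2$.

\section{Preliminaries}

\subsection{\texorpdfstring{$G$-expectation}{G-expectation}}

We follow \cite{Peng}. Let $\Omega_T$ be the space of continuous paths $[0,T]\to\R^d$ starting at $0$, let $B$ be the canonical process, and put $\cF_t=\sigma(B_s:s\le t)$. Fix a compact convex set $\Sigma$ of positive definite matrices and let $G(A)=\frac12\max_{\gamma\in\Sigma}\mathrm{tr}[\gamma A]$. For $d=1$ we write $\Sigma=[\underline\sigma^2,\bar\sigma^2]$.

The space $Lip(\Omega_t)$ consists of bounded Lipschitz functions of finitely many $B_s$, $s\le t$. The space $M_G^0$ consists of step processes $\sum_i\xi_iI_{[t_i,t_{i+1})}$ with $\xi_i\in Lip(\Omega_{t_i})$. Their completions under $\E[|\xi|^p]^{1/p}$ and $\E[\int_0^T|\eta|^pdt]^{1/p}$ are $L_G^p(\Omega_t)$ and $M_G^p=M_G^p(0,T)$. For a bounded continuous function of finitely many $B_s$, the conditional expectation $\E_t$ is computed by freezing the path up to $t$ and applying $\E$ to the later increments. It has the tower property.

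\begin{theorem}[\cite{DHP}]\label{rep}
The set $\cP$ of probability measures $P$ with $E_P\le\E$ on $Lip(\Omega_T)$ is convex and weakly compact. For each $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is continuous on $\cP$ and its maximum is $\E[\xi]$.
\end{theorem}

We write $\E=\sup_{P\in\cP}E_P$ for other random variables as well. Under each $P\in\cP$, $B$ is a martingale and $d\langle B\rangle_t=\gamma_tdt$ with $\gamma_t\in\Sigma$. Dyadic quadratic sums and left difference quotients give one progressively measurable version of $\gamma$ for all $P$.

If $\gamma:[0,T]\to\Sigma$ is deterministic and Borel, the law $P^\gamma$ of $\int_0^\cdot\gamma_s^{1/2}dW_s$ belongs to $\cP$ \cite{DHP}. Hence so does every mixture of such laws. The restriction of $P^\gamma$ to $\cF_t$ depends only on $\gamma|_{[0,t]}$, and $\gamma\mapsto P^\gamma$ is continuous from $L^1$ to the weak topology.

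\subsection{Medial limits and the Baire property}

\begin{definition}
A medial limit is a linear functional $\med$ on bounded real sequences, lying between $\liminf$ and $\limsup$, with the following property. If $(f_N)$ is a uniformly bounded sequence of measurable functions on a space with a finite measure $\nu$, then $\med_Nf_N$ is measurable for the completion of $\nu$, and $\int\med_Nf_N\,d\nu=\med_N\int f_N\,d\nu$.
\end{definition}

By a theorem of Mokobodzki, medial limits exist under the continuum hypothesis \cite{Me}. Their existence is not provable in ZFC \cite{La}.

A real function on a Polish space has the \emph{Baire property} if the preimage of each open set differs from an open set by a meager set. Every Borel function has this property, see \cite[Section 8]{Ke}.

\section{Stochastic optimal control problem}

Let $U\subset\R^m$ be nonempty, closed and convex, with metric projection $\Pi_U$. For $P\in\cP$, let $(\cF_t^P)$ be the usual augmentation of $(\cF_t)$. Let $\cU^P$ be the set of $U$-valued $(\cF_t^P)$-progressive processes with $\|u\|_P^2:=E_P\int_0^T|u|^2dt<\infty$.

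\begin{definition}
An \emph{extended control} is a map $u:[0,T]\times\Omega_T\to U$ that, for each $P\in\cP$, agrees $dt\otimes P$-a.e. with an element of $\cU^P$. It is a \emph{Borel control} if it is also a Borel function of $(t,\omega)$. We denote by $\cU[0,T]=M_G^2(0,T;U)$ the admissible class of \cite{ZH}.
\end{definition}

Each element of $\cU[0,T]$ has an $(\cF_t)$-progressive version, which is a Borel control. Extended controls do not anticipate the volatility, in the following sense.

\begin{lemma}\label{causal}
Let $u$ be an extended control and let $P,P'\in\cP$ agree on $\cF_t$. If $\psi$ is a bounded Borel function with compact support in $[0,t)$, then $E_P\int_0^T\psi u\,ds=E_{P'}\int_0^T\psi u\,ds$.
\end{lemma}

\begin{proof}
The measure $\bar P=(P+P')/2$ belongs to $\cP$, and the integral is $\cF_s^{\bar P}$-measurable for some $s<t$. So it equals the same $\cF_t$-measurable variable both $P$-a.s. and $P'$-a.s.
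\end{proof}

Consider the $\R^n$-valued state equation
\begin{equation}\label{SVIE}
\begin{aligned}
X(t)={}&\phi(t)+\int_0^tb(t,s,X(s),u(s))ds+\sum_{i,j=1}^d\int_0^th^{ij}(t,s,X(s),u(s))d\langle B^i,B^j\rangle_s\\
&+\sum_{i=1}^d\int_0^t\sigma^i(t,s,X(s),u(s))dB^i_s,
\end{aligned}
\end{equation}
and put
\[
\Gamma(u)=\varphi(X(T))+\int_0^Tg(s,X(s),u(s))ds,\qquad J(u,P)=E_P[\Gamma(u)],\qquad J(u)=\sup_{P\in\cP}J(u,P).
\]
We use the following assumptions.

(H1) The function $\phi$ is deterministic and continuous. Each of $b,h^{ij},\sigma^i$ has the form $l_0(t,s)+l_1(t,s)x+l_2(t,s)u$. The kernels $l_k$ are bounded, satisfy $l_k(t,\cdot)\in M_G^2(0,t)$, and have a modulus of continuity in $t$ that is independent of $(s,\omega)$.

(H2) We have $g(\cdot,x,u)\in M_G^1$ and $\varphi(x)\in L_G^1(\Omega_T)$. These functions are $C^1$ in $(x,u)$, with derivatives bounded by $C(1+|x|+|u|)$. For some $\delta>0$, both $\varphi$ and $g-\delta|u|^2$ are convex in $(x,u)$.

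For $u\in\cU^P$, Picard iteration and Gronwall's inequality give a unique solution $X^u$ of (\ref{SVIE}) under $P$. It is affine in $u$, and $\sup_tE_P|X^u(t)|^2\le C(1+\|u\|_P^2)$ and $\sup_tE_P|X^u(t)-X^v(t)|^2\le C\|u-v\|_P^2$. Hence $J(\cdot,P)-\delta\|\cdot\|_P^2$ is convex and continuous on $\cU^P$. Bounding $g$ and $\varphi$ below by convexity, we also get
\begin{equation}\label{coercive}
J(u,P)\ge\tfrac\delta2\|u\|_P^2-C .
\end{equation}
The constants do not depend on $P$.

For $u\in\cU[0,T]$ we have $X^u\in M_G^2$ and $X^u(T)\in L_G^2(\Omega_T)$, see \cite{ZLH} and \cite[Proposition 3.2]{ZH}. Approximation by bounded simple arguments and a partition of unity then give $g(\cdot,X^u,u)\in M_G^1$ and $\Gamma(u)\in L_G^1(\Omega_T)$.

\begin{problem}
Let $J^*=\inf_{u\in\cU[0,T]}J(u)$. Find a control $\bar u$ with $J(\bar u)=J^*$.
\end{problem}

Such a control is called optimal. The next proposition, a minimax argument as in \cite{HJ,ZH}, shows that the three classes of controls have the same value.

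\begin{proposition}\label{saddle}
Assume (H1)--(H2). There is $\tilde P\in\cP$ with $\min_{\cU^{\tilde P}}J(\cdot,\tilde P)=J^*$; we call it a reference probability. For every reference probability the minimizer $\tilde u$ is unique, and every extended control $u$ satisfies
\begin{equation}\label{growth}
\delta\|u-\tilde u\|_{\tilde P}^2\le J(u,\tilde P)-J^*\le J(u)-J^*.
\end{equation}
\end{proposition}

\begin{proof}
The set $\cU[0,T]$ is dense in $\cU^P$. Indeed, approximate by slightly delayed step processes, replace their values by elements of $Lip(\Omega_{t_i})$, and apply $\Pi_U$. By Theorem \ref{rep}, $J(u,\cdot)$ is continuous and affine on the compact convex set $\cP$ for each $u\in\cU[0,T]$. The minimax theorem \cite{Si} therefore gives
\[
J^*=\max_{P\in\cP}\inf_{u\in\cU[0,T]}J(u,P)=\max_{P\in\cP}\inf_{u\in\cU^P}J(u,P).
\]
The remaining assertions follow from the uniform convexity of $J(\cdot,\tilde P)$ on the closed convex set $\cU^{\tilde P}$.
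\end{proof}

Thus an optimal control is determined $\tilde P$-a.s., and every minimizing sequence converges under $\tilde P$. The existence problem is to extend $\tilde u$ to the other priors without exceeding the cost $J^*$.

\section{Nonexistence of Borel optimal controls}

In this section we prove the main result.

\begin{theorem}\label{main}
Let $d=n=m=1$, $0<\underline\sigma<\bar\sigma$ and $T=4$. Let $U$ be a closed interval containing $[0,1]$, possibly $U=\R$. There are deterministic $C^\infty$ functions $\phi$, $Q\ge0$ on $[0,T]$ and $b,h$ on $[0,T]^2$ such that problem (\ref{ex-state})--(\ref{ex-cost}) has the following properties.

(i) No Borel control is optimal.

(ii) If $u^N$ are Borel controls with $J(u^N)\to J^*$, there is a deterministic $\gamma$ such that $(u^N)$ does not converge weakly in $L^2(dt\otimes P^\gamma)$.

(iii) There are a smooth function $\psi$ and a continuous map $\varepsilon\mapsto P_\varepsilon$ from $\{0,1\}^{\mathbb N}$ to $\cP$ such that, for every optimal extended control $u$, the function $\varepsilon\mapsto E_{P_\varepsilon}\int_0^T\psi u\,ds$ fails to have the Baire property.
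\end{theorem}

This problem satisfies (H1)--(H2), and also the standing and convexity assumptions of \cite{ZH}.

\subsection{A selection lemma}

Let $\mathbb H=\langle\sfa,\sfb\mid\sfa^2=\sfb^3=\sfe\rangle$ be the free product of the cyclic groups of orders $2$ and $3$. Put $\sfs_j=\sfa$ for odd $j$ and $\sfs_j=\sfb$ for even $j$. Define finite sets
\[
D_1=\{\sfe,\sfa,\sfb,\sfb^2\},\qquad D_{j+1}=D_j\cup\sfs_jD_j,\qquad\text{so that }|D_j|\le2^{j+1}.
\]

\begin{lemma}\label{group}
(a) There is $\chi:\mathbb H\to\{0,1\}$ such that, for all $\sfg\in\mathbb H$,
\[
\chi(\sfg)+\chi(\sfg\sfa)=1,\qquad\chi(\sfg)+\chi(\sfg\sfb)+\chi(\sfg\sfb^2)=1.
\]

(b) For $j\ge1$ and $\sfg\in D_j$, let $x_j(\sfg;\varepsilon)$ be a real function of $\varepsilon\in\{0,1\}^{\mathbb N}$ that depends only on $(\varepsilon_i)_{i\ge j}$. Suppose that $\sum_j\eta_j\le1/50$ and that, for all $j$, $\sfg\in D_j$ and $\varepsilon$,
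\begin{gather}
|x_j(\sfg;\varepsilon)-x_{j+1}(\sfs_j^{\varepsilon_j}\sfg;\varepsilon)|\le\eta_j,\label{transport}\\
|x_1(\sfe;\varepsilon)+x_1(\sfa;\varepsilon)-1|\le\eta_1,\qquad|x_1(\sfe;\varepsilon)+x_1(\sfb;\varepsilon)+x_1(\sfb^2;\varepsilon)-1|\le\eta_1.\label{paradox}
\end{gather}
Then $x_1(\sfe;\cdot)$ does not have the Baire property.
\end{lemma}

\begin{proof}
(a) Take the cosets $\sfg\langle\sfa\rangle$ and $\sfg\langle\sfb\rangle$ as vertices, and let each $\sfg$ be an edge joining its two cosets. This graph is a tree \cite{Se}, with degrees $2$ and $3$. Choose a root and, level by level, match each vertex that is still unmatched with one of its children. This gives a perfect matching. Let $\chi$ be its indicator.

(b) Put $\eta=1/50$ and $\sfp_j(\varepsilon)=\sfs_j^{\varepsilon_j}\cdots\sfs_1^{\varepsilon_1}$. Summing (\ref{transport}) gives
\begin{equation}\label{chain}
|x_1(\sfr;\varepsilon)-x_{M+1}(\sfp_M(\varepsilon)\sfr;\varepsilon)|\le\eta,\qquad\sfr\in D_1,\ M\ge1.
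\end{equation}
Suppose that $x_1(\sfe;\cdot)$ has the Baire property. For some rational $c$, the set $S=\{|x_1(\sfe;\cdot)-c|<\eta\}$ is not meager. It is therefore comeager in the cylinder given by some word $(\varepsilon_1,\dots,\varepsilon_N)$. Let $\sfw$ be the value of $\sfp_N$ on this cylinder.

Each element of $\mathbb H$ can be written as $\sfs_M^{\varepsilon_M}\cdots\sfs_{N+1}^{\varepsilon_{N+1}}$ for all large $M$. Hence there is $M$ such that, for each $\sfr\in D_1$, our word has an extension of length $M$ with $\sfp_M=\sfw\sfr$. For each of these four extensions, the tails $(\varepsilon_i)_{i>M}$ that complete it to an element of $S$ form a comeager set. Choose a tail common to all four, and call the resulting sequences $\varepsilon^{\sfr}\in S$.

The function $x_{M+1}$ depends only on the tail. By (\ref{chain}), both $x_1(\sfr;\varepsilon^{\sfe})$ and $x_1(\sfe;\varepsilon^{\sfr})$ are thus within $\eta$ of $x_{M+1}(\sfw\sfr;\varepsilon^{\sfe})$. Consequently $|x_1(\sfr;\varepsilon^{\sfe})-c|\le3\eta$ for all $\sfr\in D_1$. Now (\ref{paradox}) gives $|2c-1|\le7\eta$ and $|3c-1|\le10\eta$. Then
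\[
1=2(3c-1)-3(2c-1)\le41\eta<1,
\]
a contradiction.
\end{proof}

\subsection{The linear-quadratic problem}

We first build a quadratic function of real variables $x=(x_j(\sfg))_{j\ge1,\sfg\in D_j}$ and of binary variables, which we call bits. The bit $z_j$ switches stage $j$ on, and the bit $\varepsilon_j$ selects the rearrangement at that stage. Let $\cA_j$ be the following list of inequalities:
\begin{equation}\label{test1}
\pm\big(x_j(\sfg)-x_{j+1}(\sfs_j^i\sfg)\big)\le(1-z_j)+(1-z_{j+1})+|\varepsilon_j-i|,\qquad\sfg\in D_j,\ i\in\{0,1\}.
\end{equation}
Here $|\varepsilon_j-i|$ stands for the affine function $\varepsilon_j$ or $1-\varepsilon_j$. To $\cA_1$ we add the four inequalities
\begin{equation}\label{test2}
\pm\big(x_1(\sfe)+x_1(\sfa)\big)\le\pm z_1,\qquad\pm\big(x_1(\sfe)+x_1(\sfb)+x_1(\sfb^2)\big)\le\pm z_1,
\end{equation}
with the same sign on both sides. Then $|\cA_j|\le2^{j+4}$. We write the inequality $\alpha\in\cA_j$ as $\Lambda_\alpha(x)\le\kappa_\alpha(z,\varepsilon)$, with $\Lambda_\alpha$ linear and $\kappa_\alpha$ affine, and attach to it a further bit $y_\alpha$. The variables $x_j(\sfg),z_j,\varepsilon_j$ and $y_\alpha$, $\alpha\in\cA_j$, are said to have level $j$. The family of all bits is $\xi=(z,\varepsilon,y)$.

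For a constant $\ell\in(0,1]$, set
\[
\rho_j=2^{-j^2},\qquad\ell_j=\ell\,2^{-j^3},\qquad\lambda_j=\rho_j\ell_{j+1},\qquad\beta_j=2^{j+5}\ell_j^2,\qquad\eta_j=\frac1{2\lambda_j\rho_j}\sum_{i\ge j}\beta_i.
\]
Since $\sum_{i\ge j}\beta_i\le2\beta_j$, we have $\eta_j\le\ell\,2^{j+5+2j^2+(j+1)^3-2j^3}$. We take $\ell$ so small that $\sum_j\eta_j\le1/50$. Whenever the numbers $\ell_jx_j(\sfg)$ are bounded, the following series converges absolutely:
\begin{equation}\label{Psi}
\Psi(x,\xi)=\sum_{j\ge1}\Big\{\sum_{\alpha\in\cA_j}\Big[\lambda_j^2\Lambda_\alpha(x)^2+2\lambda_j\rho_jy_\alpha\big(\Lambda_\alpha(x)-\kappa_\alpha(z,\varepsilon)\big)\Big]-\beta_jz_j\Big\}.
\end{equation}

\begin{lemma}\label{squares}
There are a constant $c_*$ and countably many affine functions $f_\nu(x,\xi)$ such that
\[
\sum_\nu f_\nu(x,\xi)^2=c_*+\Psi(x,\xi)\qquad\text{for all binary }\xi.
\]
They are divided into levels $j\ge1$, with $O(2^j)$ functions at level $j$. Each function at level $j$ is a linear combination, with coefficients $O(\rho_j)$, of at most four terms. Each term is the constant $1$, a number $\ell_ix_i(\sfg)$, or a bit of level $i$, where $i\in\{j,j+1\}$.
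\end{lemma}

\begin{proof}
For binary $\xi$, the $j$th term of (\ref{Psi}) equals
\[
\sum_{\alpha\in\cA_j}(\lambda_j\Lambda_\alpha+\rho_jy_\alpha)^2-\sum_{\alpha\in\cA_j}\big(\rho_j^2y_\alpha+2\lambda_j\rho_jy_\alpha\kappa_\alpha\big)-\beta_jz_j.
\]
The squares have the required form, because $\lambda_j/\ell_j\le\lambda_j/\ell_{j+1}=\rho_j$. The rest is a sum of $O(2^j)$ monomials of degree one or two in the bits, with coefficients $O(\rho_j^2)$. For $v,v'\in\{0,1\}$ we have
\[
v=v^2,\qquad-v=(1-v)^2-1,\qquad\pm2vv'=(v\pm v')^2+(1-v)^2+(1-v')^2-2.
\]
So each monomial is a sum of at most three squares of the required form and a constant of size $O(\rho_j^2)$. These constants are summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1.} We define the coefficients. For each $j\ge1$, subdivide three time intervals into equal parts as follows.
\begin{itemize}
\item The interval $(2^{-j-1},2^{-j})$ has $|D_j|+2$ parts. The first two belong to $z_j$ and $\varepsilon_j$, and the others to the variables $x_j(\sfg)$.
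\item The interval $(1-2^{-j},1-2^{-j-1})$ has one part for each $y_\alpha$, $\alpha\in\cA_j$.
\item The interval $(1+2^{-j},1+2^{1-j})$ has one part for each $f_\nu$ of level $j$.
\end{itemize}
Note that stage $j+1$ comes before stage $j$. By translating and rescaling fixed functions, choose on each part a smooth function with compact support in its interior:
\begin{itemize}
\item for a bit $\xi_\iota$, a function $\pi_\iota\ge0$ with integral one;
\item for $x_j(\sfg)$, a function $\psi_{j,\sfg}\ge0$ with $L^2$ norm one;
\item for $f_\nu$, a function $e_\nu$ with $L^2$ norm one and integral zero.
\end{itemize}
The parts of level $j$ have length at least a constant times $4^{-j}$, so these functions have $C^r$ norms at most $C_r4^{j(r+1)}$. Decreasing $\ell$, we may assume that $\ell_j\psi_{j,\sfg}\le1$ for all $j,\sfg$.

We read $x$ from the control and $\xi$ from the volatility:
\begin{equation}\label{read}
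x_j(\sfg)=\frac1{\ell_j}\int_0^1\psi_{j,\sfg}(s)u(s)ds,\qquad\xi_\iota=\int_0^1\pi_\iota(s)\frac{d\langle B\rangle_s-\underline\sigma^2ds}{\bar\sigma^2-\underline\sigma^2}\in[0,1].
\end{equation}
Choose a smooth $Q\ge0$ with $Q=1$ on $[0,2]$ and $Q=0$ on $[3,4]$. Choose a smooth $\vartheta$ with $\vartheta=0$ on $[0,3]$ and $\vartheta(4)=1$. Put $q(s)=\int_s^TQ(t)dt$ and define
\begin{equation}\label{defX}
X(t)=\sum_\nu f_\nu(x,\xi)e_\nu(t)-\vartheta(t)\int_0^tq(s)d\langle B\rangle_s+B_t.
\end{equation}
The $e_\nu$ are supported in $(1,2)$, so inserting (\ref{read}) gives an equation of the form (\ref{ex-state}). The contribution of level $j$ to $\phi,b,h$ has $C^r$ norm $O(2^j16^{j(r+1)}\rho_j)$. This is summable for every $r$, so $\phi,b,h$ are $C^\infty$.

Let $P\in\cP$ and $u\in\cU^P$. Then
\[
E_P[X(T)]=-E_P\int_0^Tq\,d\langle B\rangle=-E_P\int_0^TQ(t)B_t^2dt.
\]
The function $Z=\sum_\nu f_\nu e_\nu$ is $\cF_1^P$-measurable, square integrable, and has integral zero. Hence $E_P\int_1^2Z(t)B_tdt=E_P\int_1^2Z(t)(B_t-B_1)dt=0$. Since the $e_\nu$ are orthonormal, we obtain
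\begin{equation}\label{cost}
J(u,P)=E_P\Big[\int_0^Tu^2dt+\sum_\nu f_\nu(x,\xi)^2\Big].
\end{equation}

\textbf{Step 2.} We show that $J^*\le c_*$. Fix $N\ge2$. For binary $\xi$, put
\[
x_j^N(\sfg)=z_j\,\chi\big(\sfs_{N-1}^{\varepsilon_{N-1}}\cdots\sfs_j^{\varepsilon_j}\sfg\big)\quad(j\le N),\qquad x_j^N(\sfg)=0\quad(j>N),
\]
where the product of generators is empty for $j=N$. Let $u^N(\xi)=\sum_{j,\sfg}\ell_jx_j^N(\sfg)\psi_{j,\sfg}$. This function takes values in $[0,1]$, and its coordinates (\ref{read}) are $x^N$.

By Lemma \ref{group}(a), $x^N$ satisfies (\ref{test2}). It satisfies (\ref{test1}) for $j\ne N$. Indeed, the left side is zero if $j>N$, or if $j<N$, $z_j=z_{j+1}=1$ and $i=\varepsilon_j$. In the other cases the left side is at most one and the right side is at least one. For $j=N$ the violation is at most one.

Furthermore, $\Lambda_\alpha(x^N)^2\le z_j+z_{j+1}$ for $\alpha\in\cA_j$, and $\lambda_j\le\ell_{j+1}\le\ell_j$. Therefore
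\[
\int_0^T(u^N)^2dt+\sum_j\sum_{\alpha\in\cA_j}\lambda_j^2\Lambda_\alpha(x^N)^2\le\sum_j(2^{j+1}+2^{j+4}+2^{j+3})\ell_j^2z_j\le\sum_j\beta_jz_j.
\]
By Lemma \ref{squares},
\begin{equation}\label{upper}
\int_0^T(u^N)^2dt+\sum_\nu f_\nu(x^N,\xi)^2\le c_*+2^{N+5}\lambda_N\rho_N.
\end{equation}

Now let $\xi$ have arbitrary entries in $[0,1]$. Let $\tilde\xi$ have independent Bernoulli entries with means $\xi$, and define $u^N(\xi)$ as the mean of $u^N(\tilde\xi)$. The left side of (\ref{upper}) is jointly convex in $(u,\xi)$, so (\ref{upper}) remains true by Jensen's inequality.

The coefficient of $\psi_{j,\sfg}$ in $u^N(\xi)$ is a polynomial in $z_j,\varepsilon_j,\dots,\varepsilon_{N-1}$. All these variables are read before the support of $\psi_{j,\sfg}$. With $\xi$ given by (\ref{read}), we thus have $u^N(\xi)\in\cU[0,T]$. Letting $N\to\infty$ in (\ref{cost}) and (\ref{upper}) gives $J^*\le c_*$.

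\textbf{Step 3.} We show that nearly optimal controls nearly satisfy the inequalities. For binary $\xi$, let $\gamma=\bar\sigma^2$ on the parts belonging to bits that equal one, and $\gamma=\underline\sigma^2$ elsewhere. Write $P_\xi=P^\gamma$. Under $P_\xi$, the bits read in (\ref{read}) are a.s. equal to $\xi$. For an extended control $u$, Lemma \ref{causal} with $t=2^{-j}$ shows that
\begin{equation}\label{past}
E_{P_\xi}[x_j(\sfg)]\ \text{ depends only on }(z_i,\varepsilon_i)_{i\ge j}.
\end{equation}
Let $P_\varepsilon$ be $P_\xi$ for $z\equiv1$ and $y\equiv0$, and put $\bar x_j(\sfg;\varepsilon)=E_{P_\varepsilon}[x_j(\sfg)]$.

Fix $\varepsilon$ and $\alpha\in\cA_j$. Consider the bits $\xi$ with this $\varepsilon$, with $z_i=1$ exactly for $i\ge j$, and with $y_{\alpha'}=1$ exactly for $\alpha'=\alpha$. The form $\Lambda_\alpha$ involves only $x_j$ and $x_{j+1}$, so (\ref{past}) gives $E_{P_\xi}[\Lambda_\alpha(x)]=\Lambda_\alpha(\bar x(\cdot;\varepsilon))$. Dropping the nonnegative terms in (\ref{Psi}) and (\ref{cost}), we get
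\[
J(u)\ge J(u,P_\xi)\ge c_*+2\lambda_j\rho_j\big(\Lambda_\alpha(\bar x(\cdot;\varepsilon))-\kappa_\alpha(1,\varepsilon)\big)-\sum_{i\ge j}\beta_i.
\]
Since $J^*\le c_*$, this implies
\begin{equation}\label{rigid}
\Lambda_\alpha(\bar x(\cdot;\varepsilon))-\kappa_\alpha(1,\varepsilon)\le\eta_j+\frac{J(u)-J^*}{2\lambda_j\rho_j}.
\end{equation}

\textbf{Step 4.} Let $u$ be an optimal extended control. Apply (\ref{rigid}) to (\ref{test1}) with $i=\varepsilon_j$, and to (\ref{test2}). This gives (\ref{transport}) and (\ref{paradox}) for $\bar x$. By (\ref{past}) and Lemma \ref{group}(b), $\bar x_1(\sfe;\cdot)$ does not have the Baire property. The map $\varepsilon\mapsto P_\varepsilon$ is continuous, so (iii) holds with $\psi=\psi_{1,\sfe}$.

If $u$ is a Borel control, then $\varepsilon\mapsto E_{P_\varepsilon}\int_0^T\psi u\,ds$ is a Borel function. This proves (i).

Finally, suppose that a minimizing sequence of Borel controls converges weakly in $L^2(dt\otimes P_\varepsilon)$ for every $\varepsilon$. The associated functions $\bar x_j(\sfg;\cdot)$ then converge pointwise, and their limits are Borel. By (\ref{past}) and (\ref{rigid}), the limits satisfy the hypotheses of Lemma \ref{group}(b). This contradiction proves (ii).
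\end{proof}

\begin{remark}
The weight $Q$ and the terminal cost serve only to cancel the mean contribution of the noise. If the last two terms of (\ref{defX}) are deleted, the same proof applies to the cost $\E[\int_0^T(X^2+u^2)dt]$.
\end{remark}

\begin{remark}
Part (iii) also excludes controls that are measurable for the $\sigma$-field generated by the analytic sets, as in the Jankov--von Neumann selection theorem. Integration against $P_\varepsilon$ preserves this measurability, and it implies the Baire property \cite[Section 29]{Ke}. Moreover, the proof of (iii) needs only the axiom of dependent choice. In Solovay's model \cite{Sol}, where all sets of reals have the Baire property, the problem has no optimal extended control at all.
\end{remark}

\section{Sufficient conditions for existence}

\subsection{Extended controls}

The next theorem allows random kernels, and control in all three integrals of (\ref{SVIE}). By Theorem \ref{main}, the word ``extended'' cannot be replaced by ``Borel''.

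\begin{theorem}\label{medial}
Assume (H1)--(H2), and suppose that a medial limit exists. Then there is an optimal extended control.
\end{theorem}

\begin{proof}
Let $u^N\in\cU[0,T]$ be a minimizing sequence, taken $(\cF_t)$-progressive. By (\ref{coercive}), $\|u^N\|_P\le C$ for all $N$ and $P$. Define, pointwise and componentwise,
\[
v^j=\med_N\big(u^NI_{\{|u^N|\le2^j\}}\big).
\]
Fix $P\in\cP$. Each $v^j$ agrees $dt\otimes P$-a.e. with a progressive process. The truncation changes $u^N$ by at most $C^22^{-j}$ in $L^1(dt\otimes P)$. Exchanging $\med$ and integration, we find that $v^{j+1}-v^j$ has $L^1$ norm at most $2C^22^{-j}$. So $v^j$ converges a.e. and in $L^1$ to a limit $v$, and for bounded progressive $\zeta$,
\[
E_P\int_0^T\langle v,\zeta\rangle dt=\med_NE_P\int_0^T\langle u^N,\zeta\rangle dt.
\]
It follows that $\|v\|_P\le C$, and the identity extends to square integrable $\zeta$. Since $\med\le\limsup$, the Hahn--Banach theorem places $v$ in the closed convex hull of $\{u^N:N\ge M\}$ for every $M$. Hence $v\in U$ a.e., and $J(v,P)\le J^*$ by convexity and continuity.

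Let $\bar u=\lim_jv^j$ where this limit exists and lies in $U$, and let $\bar u$ be a fixed point of $U$ elsewhere. This definition does not involve $P$. So $\bar u$ is an extended control with $J(\bar u)\le J^*$, and equality holds by (\ref{growth}).
\end{proof}

\subsection{Scalar equations without memory}

\begin{theorem}\label{nomemory}
Let $n=m=1$ and let $U$ be a compact interval. Assume (H1)--(H2), with
\[
b(t,s,x,u)=b_1(s)x+b_2(s)u,\qquad g(s,x,u)=g_0(s,x)+u^2,
\]
where $b_1,b_2$ are deterministic. Suppose that $h^{ij},\sigma^i$ depend only on $(s,\omega)$. Then there is an optimal Borel control. It is the weak limit, in $L^2(dt\otimes P)$ for every $P\in\cP$, of one minimizing sequence in $\cU[0,T]$.
\end{theorem}

In particular, for compact $U$, assertions (i) and (ii) of Theorem \ref{main} cannot hold if the kernels in (\ref{ex-state}) are independent of $t$.

\begin{proof}
\textbf{Step 1.} We reduce and approximate the problem. Put $k(s)=b_2(s)\exp(-\int_0^sb_1)$ and $A_t=\int_0^tku\,ds$. Then $X(t)=\exp(\int_0^tb_1)A_t+X^0(t)$, where $X^0$ solves the equation with $u=0$. Hence
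\[
\Gamma(u)=\int_0^T\big(u(s)^2+f(s,A_s)\big)ds+F(A_T).
\]
Here $f(\cdot,a)\in M_G^1$ and $F(a)\in L_G^1(\Omega_T)$ are convex in $a$. On bounded intervals they are Lipschitz, with constants $C(1+|X^0(s)|)$ and $C(1+|X^0(T)|)$. Let $R=1+\sup|k|\max_U|u|$ and $I=[-2RT,2RT]$.

Take a fine finite grid in $I$ containing its endpoints. Approximate the values of $f$ and $F$ at the grid points by elements of $M_G^0$ and $Lip(\Omega_T)$, take lower convex envelopes, and extend affinely outside $I$. The envelope is $1$-Lipschitz in the values for the supremum norm. In this way we obtain $f^N,F^N$ with
\begin{equation}\label{approx}
\E\Big[\int_0^T\sup_I|f-f^N|ds+\sup_I|F-F^N|\Big]\le4^{-N}.
\end{equation}
They are convex and uniformly Lipschitz in $a\in\R$. They depend on finitely many values of $B$, and are bounded and Lipschitz in these values, locally uniformly in $a$.

\textbf{Step 2.} We solve a discrete problem. Fix $N$ and $l$, and put $t_i=iT2^{-l}$. Starting from $V_{2^l}=F^N$, define backwards
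\begin{align*}
W_i(a)&=\E_{t_i}\Big[\int_{t_i}^{t_{i+1}}f^N(s,a)ds+V_{i+1}(a)\Big],\\
V_i(a)&=\min_{v\in L^2(t_i,t_{i+1};U)}\Big\{\int_{t_i}^{t_{i+1}}v^2ds+W_i\Big(a+\int_{t_i}^{t_{i+1}}kv\,ds\Big)\Big\}.
\end{align*}
By induction, $W_i$ and $V_i$ have the properties listed after (\ref{approx}), with constants independent of $l$ when $\Omega_T$ carries the supremum norm. By uniform convexity, the minimizer is unique and continuous in $(a,\omega)$. Using the minimizers successively, from $A_0=0$, defines a control $u^{N,l}\in\cU[0,T]$.

Let $\Gamma^{N,l}$ be the cost with data $f^N,F^N$, and with $A_s$ replaced by $A_{t_{i+1}}$ on $[t_i,t_{i+1})$. The tower property gives
\[
\E[\Gamma^{N,l}(u^{N,l})]=V_0(0)\le\E[\Gamma^{N,l}(u)]
\]
for every $U$-valued $u\in M_G^0$ with jumps on the grid. As $l$ varies, these controls are dense in $\cU[0,T]$. By (\ref{approx}),
\begin{equation}\label{near}
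\limsup_{l\to\infty}J(u^{N,l})\le J^*+2\cdot4^{-N}.
\end{equation}
The optimality condition for the minimizer reads $v(s)=\Pi_U(-p\,k(s)/2)$ for some $p\in\partial W_i(A_{t_{i+1}})$. Thus, a.e. on $[t_i,t_{i+1})$,
\begin{equation}\label{flow}
\dot A_s=\Theta(s,p):=k(s)\Pi_U(-p\,k(s)/2),\qquad p\in\partial W_i(A_{t_{i+1}}).
\end{equation}
The function $\Theta(s,\cdot)$ is nonincreasing, and Lipschitz uniformly in $s$.

\textbf{Step 3.} We choose the grids. Put $W^{N,l}(s,a)=W_i(a)$ for $s\in[t_i,t_{i+1})$, and
\[
\|W\|_*=\E\Big[\int_0^T\sup_{|a|\le RT}|W(s,a)|ds\Big].
\]
We have $|V_i-W_i|\le C_N2^{-l}$. For $i\le r$ and $a\in I$, it follows that $|W_i(a)-\E_{t_i}[W_r(a)]|\le C_N(t_r-t_i)$. The Lipschitz continuity in $\omega$ then gives
\[
|W_i(a)-W_r(a)|\le C_N\Big(\sqrt{t_r-t_i}+\sup_{t_i\le s\le t_r}|B_s-B_{t_i}|\Big).
\]
So, for fixed $N$, the functions $W^{N,l}$ are uniformly bounded for $a\in I$, and asymptotically equicontinuous on compact sets as $l\to\infty$. Recall that $\cP$ is tight. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence of $l$ along which $(W^{N,l})_l$ is Cauchy for $\|\cdot\|_*$, for every $N$.

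For $|a|\le RT$, the recursion for $W_i(a)$ uses the data only on $I$. Backward induction therefore bounds $|W^{N,l}-W^{N+1,l}|$ on $[t_i,t_{i+1})\times[-RT,RT]$ by
\[
\E_{t_i}\Big[\int_{t_i}^T\sup_I|f^N-f^{N+1}|ds+\sup_I|F^N-F^{N+1}|\Big].
\]
By (\ref{approx}), $\|W^{N,l}-W^{N+1,l}\|_*\le2T4^{-N}$ for all $l$. Using also (\ref{near}), we can choose increasing $l_N\ge N$ in the subsequence so that $u^N=u^{N,l_N}$ and $W^N=W^{N,l_N}$ satisfy
\begin{equation}\label{fast}
J(u^N)\to J^*,\qquad\|W^N-W^{N+1}\|_*\le(2T+1)4^{-N}.
\end{equation}

\textbf{Step 4.} We pass to the limit. Let $A^N$ correspond to $u^N$, and put
\[
D=A^N-A^{N+1},\qquad d_s=\sup_{|a|\le RT}|W^N(s,a)-W^{N+1}(s,a)|.
\]
By (\ref{flow}), $\dot D_s=\Theta(s,p)-\Theta(s,p')$ with $p\in\partial W^N(s,a)$ and $p'\in\partial W^{N+1}(s,a')$. The points $a,a'\in[-RT,RT]$ are within $RT2^{-N}$ of $A_s^N$ and $A_s^{N+1}$, respectively. Adding the two subgradient inequalities gives
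\[
(p-p')(a-a')\ge-2d_s.
\]
If $D_s>(2RT+1)2^{-N}$, then $a-a'>2^{-N}$. Hence $p\ge p'-2^{N+1}d_s$ and $\dot D_s\le C2^Nd_s$, with $C$ independent of $N$. The same argument applies to $-D$. By (\ref{fast}),
\[
\E\Big[\sup_{t\le T}|D_t|\Big]\le(2RT+1)2^{-N}+C2^N\E\Big[\int_0^Td_s\,ds\Big]\le C2^{-N}.
\]
Thus $A^N$ converges uniformly to $A:=\limsup_NA^N$, a.s. under every $P\in\cP$.

Define $\dot A$ by left difference quotients. Put $\bar u=\Pi_U(\dot A/k)$ where $k\ne0$ and $\dot A$ exists, and $\bar u=\Pi_U(0)$ elsewhere. This is a Borel control. The $u^N$ are bounded and equal $\Pi_U(0)$ a.e. on $\{k=0\}$, and $ku^N\to\dot A$ weakly in $L^2(0,T)$ a.s. Hence $u^N\to\bar u$ weakly in $L^2(dt\otimes P)$ for every $P$. Weak lower semicontinuity gives $J(\bar u,P)\le J^*$ for every $P$, so $\bar u$ is optimal.
\end{proof}

\section{\texorpdfstring{A sharp criterion for existence in $M_G^2$}{A sharp criterion for existence}}

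In this section we show that the class $\cU[0,T]$ is already too small for some elementary kernels. Let $d=n=m=1$, $U=\R$ and $0<\underline\sigma<\bar\sigma$. Put
\[
w_t=\frac{2\gamma_t-\bar\sigma^2-\underline\sigma^2}{\bar\sigma^2-\underline\sigma^2}\in[-1,1].
\]
Since $w_sds$ is a combination of $d\langle B\rangle_s$ and $ds$, the problem
\begin{equation}\label{conv}
X(t)=\int_0^tK(t-s)\big(u(s)-w_s\big)ds,\qquad\Gamma(u)=X(T)^2+\int_0^Tu^2dt
\end{equation}
satisfies (H1)--(H2) for every continuous $K$. We write
\[
k(t)=K(T-t),\qquad\Xi(t)=\int_t^Tk(s)\big(k(t)-k(s)\big)ds.
\]

\begin{theorem}\label{threshold}
Let $K\ge0$ be continuous on $[0,T]$, and $C^1$ with $K'>0$ on $(0,T]$. Problem (\ref{conv}) has an optimal control in $M_G^2$ if and only if $\Xi(0)\le1$.

If $\Xi(0)>1$, there is a unique $\tau\in(0,T)$ with $\Xi(\tau)=1$, and
\[
\bar u(t)=\frac{k(t)}{k(t\wedge\tau)}\,w_t
\]
is an optimal Borel control. Under every reference probability, $w$ then agrees a.e. with a Markov chain on $\{-1,1\}$ that changes sign at rate $-k'(t)/(2k(t))$ before $\tau$ and is constant afterwards.
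\end{theorem}

\begin{proof}
By convexity, $u$ minimizes $J(\cdot,P)$ on $\cU^P$ if and only if
\begin{equation}\label{foc}
u(t)+k(t)E_P[X(T)\mid\cF_t^P]=0,\qquad dt\otimes P\text{-a.e.}
\end{equation}

\textbf{Step 1.} Suppose that $\Xi(0)\le1$. With $p=\int_0^Tk\,ds\big/\big(1+\int_0^Tk^2ds\big)$, this condition says that $pk(0)\le1$. Under the prior with $w\equiv1$, the control $pk$ gives $X(T)=-p$ and satisfies (\ref{foc}). Hence $J^*\ge p^2(1+\int_0^Tk^2ds)$.

Since $k$ is strictly decreasing, $S(t)=\int_0^tk(1-pk)ds$ is positive for $t>0$. Also $S(T)=p$. Define
\[
Y_t=\int_0^tk(s)\exp\Big(-\int_s^t\frac{pk(r)^2}{S(r)}dr\Big)w_sds,\qquad u(t)=pk(t)\frac{Y_t}{S(t)}.
\]
Then $\dot Y=k(w-u)$, so $X(T)=-Y_T$. The function $|Y|-S$ vanishes at $0$, and its derivative is at most $-(pk^2/S)(|Y|-S)$. Hence $|Y|\le S$, which gives $|u|\le pk$ and $|X(T)|\le p$. So $u$ is optimal. It is bounded, and $uI_{[t_0,T]}\in M_G^2$ for each $t_0>0$ by the explicit formula. Therefore $u\in M_G^2$.

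\textbf{Step 2.} Suppose that $\Xi(0)>1$. Since $\Xi'(t)=k'(t)\int_t^Tk\,ds<0$ on $[0,T)$ and $\Xi(T)=0$, the time $\tau$ exists and is unique. Under the control $\bar u$,
\[
X(T)=-\frac1{k(\tau)}\int_\tau^Tk(s)\big(k(\tau)-k(s)\big)w_sds.
\]
Thus $|X(T)|\le1/k(\tau)$, and
\begin{equation}\label{pathwise}
\Gamma(\bar u)\le c:=\frac1{k(\tau)^2}+\int_0^T\frac{k(t)^2}{k(t\wedge\tau)^2}dt.
\end{equation}
Equality holds exactly when $|w|=1$ a.e. and $w$ is a.e. constant on $[\tau,T]$.

Let $\zeta$ be the Markov chain in the statement, with $\zeta_0=1$. Let $\tilde P\in\cP$ be the mixture of the laws $P^\gamma$ obtained by taking $w=\zeta$. The choice of the rate makes $\zeta_t/k(t\wedge\tau)$ a martingale. It is adapted to $(\cF_t^{\tilde P})$, and it is a martingale for this filtration because the driving Brownian motion is independent of $\zeta$. Under $\tilde P$ we have $X(T)=-\zeta_\tau/k(\tau)$, so $\bar u$ satisfies (\ref{foc}). Equality holds in (\ref{pathwise}) $\tilde P$-a.s. Therefore $J^*=c$, the control $\bar u$ is optimal, and $\tilde P$ is a reference probability.

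\textbf{Step 3.} Still assuming $\Xi(0)>1$, suppose that $u\in M_G^2$ is optimal. By (\ref{growth}), $u=w$ on $[0,\tau]$, $dt\otimes\tilde P$-a.e. The jump rate is positive and continuous on $[0,\tau]$, so the events
\[
E_N=\Big\{\sup_{t\le\tau}\Big|\int_0^tw_sds\Big|\le\frac1N\Big\}
\]
have positive probability. The measure $P_N=\tilde P(\,\cdot\mid E_N)$ is again a mixture of laws $P^\gamma$, so it belongs to $\cP$. Since $P_N\ll\tilde P$, we have $E_{P_N}\int_0^\tau uw\,ds=\tau$. On the other hand, $E_{P_N}\int_0^\tau\eta w\,ds\to0$ for every $\eta\in M_G^0$. The Cauchy--Schwarz inequality gives $\|u-\eta\|_{M_G^2}\ge\sqrt\tau$ for all such $\eta$, a contradiction.

\textbf{Step 4.} Let $P$ be any reference probability. By (\ref{growth}), $\bar u$ satisfies (\ref{foc}) under $P$, and equality holds in (\ref{pathwise}) $P$-a.s. Let $\mu_t$ be the right-continuous version of $E_P[X(T)\mid\cF_t^P]$. Then $\zeta_t=-k(t\wedge\tau)\mu_t$ agrees a.e. with $w$ and takes values in $\{-1,1\}$. For $s\le t$,
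\[
E_P[\zeta_t\mid\cF_s^P]=\zeta_s\,\frac{k(t\wedge\tau)}{k(s\wedge\tau)}.
\]
For a process with two values, this identity determines the conditional law of $\zeta_t$ given $\cF_s^P$. It is the transition law of the stated Markov chain.
\end{proof}

\begin{remark}
For $K(t)=e^{at}$ with $a>0$, the state equation is $dX=(aX+u-w)dt$, and an optimal control in $M_G^2$ exists exactly when $(e^{aT}-1)^2\le2a$. For $K(t)=t^a$ with $a>0$, the condition is $aT^{2a+1}\le(a+1)(2a+1)$.
\end{remark}

\begin{remark}
When $\Xi(0)>1$, the martingale $\mu$ of Step 4 is nonconstant and has finite variation, so it is orthogonal to $B$. Up to the factor $2$, it solves the backward equation with terminal value $\varphi_x(X(T))$ in the adjoint system of \cite{ZH}, taken along $\bar u$. Hence no choice of reference probability removes the orthogonal martingale from that system.
\end{remark}

\end{document}
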